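\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Def}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Breaking Symmetry with Noise:\\ A Topological Curie Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant network can break the symmetry of its input if it is given independent noise at every site, or a single group element drawn from an inversion kernel. For unrestricted networks the two methods are equally expressive, but the second has been conjectured to be better for learning. We determine the gap between them for networks of receptive field $R$ that must produce an ordered state on a $d$-dimensional lattice. The gap is governed by one integer $\kappa$, the least dimension in which a bundle of ground states can fail to have a section. Noise injection can avoid topological defects if and only if $\kappa>d$. Otherwise the least possible defect density is $\Theta(R^{-\kappa})$. For $d\geq2$, the least possible excess energy is $\Theta(1/R)$, $\Theta(\log R/R^2)$ or $\Theta(1/R^2)$, according as $\kappa=1$, $\kappa=2$ or $\kappa\geq3$, whereas an inversion kernel gives zero. The results cover all compact Lie groups, and the lower bounds hold for every sitewise independent noise and every measurable local equivariant network. They make Kibble's estimate of defect formation a theorem, with a criterion that differs from the usual one based on homotopy groups. We also give an invariant distribution with finite correlation length that a local equivariant network can sample using an inversion kernel, but cannot sample by noise injection at any receptive field.
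\end{abstract}

\section{Introduction}

By Curie's Principle, a deterministic equivariant network preserves every self-symmetry of its input \citep{smidt}. This prevents it from predicting ordered states of matter, which are less symmetric than the laws that produce them. For example, the Hamiltonian of an antiferromagnet looks the same from every site, while its two ground states are opposite checkerboards. The network has to choose one, and nothing in the input tells it which.

\citet{lawrence} study two ways of supplying the choice. \emph{Noise injection} adds random features to the input, usually independently at each site. Their own method, SymPE, draws one group element from an \emph{inversion kernel} and uses it to transform a learned positional encoding. They show that either method can represent all equivariant conditional distributions. In their experiments, however, SymPE does much better. They conjecture that the minimal entropy of the inversion kernel helps learning, and leave the tradeoff between the two methods open.

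The antiferromagnet suggests one source of the difference. A convolutional network with independent noise makes independent choices in distant regions, and a domain wall forms wherever two choices disagree. For a continuous symmetry the situation is less clear, since the network can interpolate between its choices. It is also free to use any hidden features and any rule for reconciling neighbors. So we ask: \emph{Which symmetries can a local equivariant network break cleanly using independent noise, and what does it lose on the others?}

\paragraph{Contributions} We give a necessary and sufficient topological condition for noise injection to break a symmetry without defects (Section~\ref{sec:curie}). We then find the optimal loss and, when defects are forced, their optimal density, up to constant factors. One convolution followed by a pointwise nonlinearity attains both (Section~\ref{sec:rates}). In Section~\ref{sec:kernel} we settle the comparison with inversion kernels at the level of attainable loss. SymPE is never worse than noise injection and is strictly more expressive for local networks, but low entropy alone does not give this advantage. Section~\ref{sec:ising} applies the results to the Ising task of \citet{lawrence}. The main new tool is a construction that turns any network with rare defects into a continuous section of a bundle, using the Lov\'asz local lemma.

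\section{Background}\label{sec:background}

\paragraph{Preliminaries} Fix a homogeneous input $x$ on the lattice $\Z^d$, and let $\Gamma$ be its stabilizer. We take $\Gamma$ to be a Lie group that acts continuously on $\R^d$ by isometries preserving $\Z^d$, and that contains the translation group $\Z^d$. It may include internal symmetries, such as spin rotations, which do not move the sites. An equivariant network evaluated at $x$ is a $\Gamma$-equivariant function of its noise, so we omit $x$ from the notation.

\paragraph{Ordered states} The symmetry to be broken is a compact subgroup $G\subseteq\Gamma$. The output at each site is an \emph{order parameter} in a finite-dimensional orthogonal representation $W$ of $G$. We assume that $\Gamma$ acts on $W$ through a continuous homomorphism
\begin{equation}\label{eq:rho}
\rho:\Gamma\to G \quad\text{with}\quad \rho(g)=g \text{ for } g\in G.
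\end{equation}
This covers $\Gamma=\Z^d\times G$ for every compact Lie group $G$, semidirect products in which $G$ also rotates the lattice, and the checkerboard and stripe orders of Section~\ref{sec:ising}.

The \emph{ground states} are the constant fields with a value in $M$, where $M\subset W$ is a nonempty compact $G$-invariant smooth submanifold without boundary. Typically $M$ is an orbit, and it may be finite. Fix $\delta_0>0$ such that the nearest-point projection onto $M$ is well defined and smooth on $\{\dist(\cdot,M)<\delta_0\}$. This projection is equivariant.

\paragraph{Noise injection} Let $\mathcal Z$ be any standard probability space with a measurable, measure-preserving action of $\Gamma$. The noise $Z=(Z_i)_{i\in\Z^d}$ consists of independent samples from $\mathcal Z$, and transforms by $(\gamma z)_i=\gamma\cdot z_{\gamma^{-1}i}$.

\begin{defn}[Local network]\label{def:net}
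A \emph{network of range} $R\in\{1,2,\dots\}$ is a measurable function $F(z,y)\in W$ of the noise $z$ and a position $y$, which depends only on those $z_i$ with $|i-y|\leq R$ and satisfies
\[
F(\gamma z,\gamma y)=\rho(\gamma)F(z,y)\qquad\text{for all }\gamma\in\Gamma.
\]
It is a \emph{lattice network} if $y$ ranges over $\Z^d$. It is a \emph{field network} if $y$ ranges over $\R^d$ and $F(Z,\cdot)$ is almost surely continuous.
\end{defn}

There is no restriction on width, and $F$ need not be continuous in the noise. The definition includes group convolutional networks and message passing. It also includes a diffusion sampler that makes $T$ calls to an equivariant denoiser of range $r$, with $R=Tr$. It excludes global attention and pooling. Multilinear interpolation turns a lattice network into a field network and increases the range by at most $d$.

\paragraph{Loss and defects} For a lattice network with outputs $\phi_i=F(Z,i)$, the loss is the Ginzburg--Landau energy per site,
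\[
\Loss(F)=\E\Big[\dist(\phi_0,M)^2+\sum_{|j|=1}|\phi_j-\phi_0|^2\Big].
\]
Fix $0<\delta<\delta_0/(d+1)$. A site $i$ is \emph{defective} if $\dist(\phi_i,M)>\delta$ or $|\phi_i-\phi_j|>\delta$ for some neighbor $j$. The probability $\Def(F)$ of this event is the same at every site. We write $\Loss^*(R)$ and $\Def^*(R)$ for the infima of $\Loss(F)$ and $\Def(F)$ over all noise spaces and all lattice networks of range $R$. Periodic lattices of side greater than $2R+3$ have the same local statistics, so the bounds below apply to them too.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the task $(d,\Gamma,\rho,M,\delta_0,\delta)$. They never depend on the noise, the network or $R$.

\section{A topological Curie principle}\label{sec:curie}

Without noise, a network can output a ground state only if $G$ fixes a point of $M$. With noise, this condition is replaced by a weaker one. Recall that a principal $G$-bundle $P\to K$ is locally a product of $K$ with $G$, on which $G$ acts by left multiplication. A continuous equivariant map $P\to M$ is the same thing as a section of the associated bundle with fiber $M$. It chooses a ground state continuously over $K$, when the reference frames at different points of $K$ are related as $P$ prescribes.

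\begin{defn}[Defect exponent]
The \emph{defect exponent} $\kappa=\kappa(G,M)$ is the least $k$ for which some principal $G$-bundle $P$ over a finite $k$-dimensional simplicial complex admits no continuous equivariant map $P\to M$. If there is no such $k$, then $\kappa=\infty$.
\end{defn}

\begin{example}\label{ex:kappa}
We have $\kappa=1$ exactly when $G$ preserves no connected component of $M$. The classical theory of defects \citep{mermin} suggests the exponent $\kappa_0=1+\min\{j:\pi_j(M)\text{ is nontrivial}\}$. Always $\kappa\geq\kappa_0$, and Table~\ref{tab} shows that the inequality can be strict. These facts are verified in Appendix~\ref{app:examples}.
\end{example}

\begin{table}[h]
\centering
\caption{Defect exponents, and the optimal loss under noise injection for $d\geq2$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
System & $G$ & $M$ & $\kappa_0$ & $\kappa$ & Order of $\Loss^*(R)$\\
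\midrule
Ising antiferromagnet & $\Z_2$ & $\{\pm1\}$ & 1 & 1 & $1/R$\\
Planar spins & $SO(2)$ & $S^1$ & 2 & 2 & $\log R/R^2$\\
Rigid frames & $SO(3)$ & $SO(3)$ & 2 & 2 & $\log R/R^2$\\
Heisenberg spins & $SO(3)$ & $S^2$ & 3 & 3 & $1/R^2$\\
Nematic liquid crystal & $SO(3)$ & $\mathbb{RP}^2$ & 2 & 3 & $1/R^2$\\
Rigid frames, spinor noise & $SU(2)$ & $SO(3)$ & 2 & 4 & $1/R^2$\\
Heisenberg spins, spinor noise & $SU(2)$ & $S^2$ & 3 & 4 & $1/R^2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}[Topological Curie principle]\label{thm:curie}
\leavevmode
\begin{enumerate}
\item[(i)] If $\kappa\leq d$, there are $c,C>0$ with the following property. For every field network $F$ of range $R$, some simplex $\Delta\subset\R^d$ of dimension at most $\kappa$ and diameter at most $CR$ satisfies
\[
\P\Big(\max_{y\in\Delta}\dist(F(Z,y),M)\geq\delta_0\Big)\geq c.
\]
\item[(ii)] If $\kappa>d$, then for every $R>\sqrt d$ there is a field network of range $R$ such that, almost surely, $F(Z,y)\in M$ for all $y\in\R^d$.
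\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:obstruction} and~\ref{app:construction}. For (i), we take a bundle with no section and triangulate its base. We run the network on each simplex, with noise arranged so that adjacent simplices nearly agree along their common face. If no run had a defect, the outputs could be glued into a section. When $G$ has positive dimension, the triangulation must be fine enough that the network does not notice the curvature of the bundle. The number of simplices then depends on the network, and a union bound gives no uniform constant. However, each run shares noise with only a bounded number of others, so the local lemma applies.

\begin{remark}
\citet{kibble} argued that regions which break a symmetry independently create defects, with constant probability per correlation length. Part (i) proves such an estimate for every local equivariant mechanism driven by independent noise. Nontrivial homotopy of $M$ is not enough for this conclusion. For example, a two-dimensional nematic supports stable point defects, yet by (ii) a local network can avoid them entirely. In three dimensions it cannot avoid all defects.
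\end{remark}

\section{Optimal rates for noise injection}\label{sec:rates}

The same exponent determines the best performance of a lattice network.

\begin{thm}[Optimal rates]\label{thm:rates}
As $R\to\infty$,
\[
\Def^*(R)=\Theta(R^{-\kappa})\ \text{ if }\kappa\leq d,\qquad\qquad \Def^*(R)=O(R^{-d-1})\ \text{ if }\kappa>d.
\]
If $d\geq2$ and $G$ fixes no point of $M$, then
\[
\Loss^*(R)=\begin{cases}
\Theta(1/R) & \text{if }\kappa=1,\\
\Theta(\log R/R^2) & \text{if }\kappa=2,\\
\Theta(1/R^2) & \text{if }3\leq\kappa\leq\infty.
\end{cases}
\]
\end{thm}

The proof is in Appendix~\ref{app:rates}. If $G$ does fix a point of $M$, there is no need to break symmetry and the optimal loss is zero. The lower bounds hold regardless of the training data and the optimizer. For instance, when $\kappa\leq d$, a diffusion sampler with a fixed local equivariant architecture needs $\Omega(\varepsilon^{-1/\kappa})$ steps to reach defect density $\varepsilon$.

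\paragraph{An optimal network} Two layers suffice for all the upper bounds. The noise $Z_i$ is a standard Gaussian vector in a suitable representation $U$ of $G$, on which $\Gamma$ acts through $\rho$. The network is
\begin{equation}\label{eq:net}
F(Z,y)=h(\Psi(y)),\qquad \Psi(y)=\sum_i w_i(y)Z_i,\qquad w_i(y)\propto(R-|y-i|)_+,
\end{equation}
with the weights normalized so that $\sum_i w_i(y)^2=1$. For any finite $k\leq\kappa$, we construct an equivariant nonlinearity $h$ with values in $M$ whose singularities have codimension at least $k$ in $U$. Since $\Psi$ changes by about $1/R$ between neighbors, it passes close enough to a singularity to cause a defect with probability $O(R^{-k})$. Neither $U$ nor $h$ depends on $R$.

\section{Symmetry breaking with inversion kernels}\label{sec:kernel}

SymPE computes $f_0(X\oplus\tilde gv)$, where $f_0$ is an equivariant network, $v$ is a learned vector with trivial stabilizer, and $\tilde g$ is drawn from the inversion kernel at $X$ \citep{lawrence}. We first note that it can always match noise injection, with no change to the network.

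\begin{prop}[SymPE is never worse]\label{prop:dominate}
Let $Z$ have an invariant law and almost surely trivial stabilizer, and be independent of $(X,Y,\tilde g)$. For every network $f_0$ and every nonnegative measurable loss $L$, there is a $v$ with trivial stabilizer such that
\[
\E\,L\big(X,Y,f_0(X\oplus\tilde gv)\big)\leq\E\,L\big(X,Y,f_0(X\oplus Z)\big).
\]
\end{prop}

For the tasks of Section~\ref{sec:background}, SymPE does much better than this. Work on a periodic lattice compatible with $\rho$, and take $x$ as its own orbit representative. Then $\tilde g$ is uniform on the stabilizer, and $\rho(\tilde g)$ is uniform on $G$. If some channels of $v$ hold a ground state, the same channels of $\tilde gv$ hold another, and a pointwise readout has zero loss and no defects. The rates in Theorem~\ref{thm:rates} are therefore exactly the gap between the two methods.

One might expect this gap to disappear when the target has no long-range order. It does not.

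\begin{cor}[Separation at finite correlation length]\label{cor:separation}
Let $d\in\{2,3\}$ and $\Gamma=\Z^d\times SO(3)$. There is a $\Gamma$-invariant law $\mu$ on continuous fields $\R^d\to SO(3)$ such that:
\begin{enumerate}
\item[(a)] regions at distance greater than $4$ are independent under $\mu$;
\item[(b)] $\mu$ is sampled exactly by an equivariant function of range $2$ that receives one shared uniform rotation $\tilde g$ and independent rotation-invariant features at each site;
\item[(c)] the output of every field network, of any range and with any noise space, is at total variation distance at least $c>0$ from $\mu$.
\end{enumerate}
\end{cor}

Thus the representation theorem for noise injection \citep[Proposition~5.1]{lawrence} has no local analogue, even for distributions that can be sampled locally.

Finally, we consider the role of entropy. Suppose $\Gamma$ acts faithfully on space, so that $G$ is finite. For $n$ divisible by $|G|$, the stabilizer on the periodic lattice of side $n$ is the finite group $\Gamma_n=\Gamma/n\Z^d$. Every encoding $\tilde gv$ with trivial stabilizer has the minimal entropy $\log|\Gamma_n|$.

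\begin{prop}[Minimal entropy is not sufficient]\label{prop:entropy}
For every $R$ and all sufficiently large such $n$, there is a binary field $v$ with trivial stabilizer such that every lattice network of range $R$, run on $\tilde gv$, has loss per site at least $\Loss^*(R)/2$.
\end{prop}

Minimal entropy is not necessary for zero loss either, since one can append unused noise channels to a good encoding. In this setting, the advantage of SymPE comes from sharing one choice among all sites, in a form that each site can read. The proofs for this section are in Appendix~\ref{app:kernel}.

\section{Related work}

Functional representations of equivariant distributions go back to \citet{bloem}, and were extended to self-symmetric inputs by \citet{lawrence}. Other approaches to symmetry breaking include those of \citet{kaba} and \citet{xie}. Recent work studies the increase of symmetry under equivariant maps \citep{lin}, the generalization of canonicalized models \citep{sverdlov}, and canonicalization in diffusion models \citep{zhou}. \citet{dym} found topological obstructions to canonicalization that is continuous in the input. Our obstruction comes from locality, and applies to discontinuous networks as well.

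Random features increase the power of message passing \citep{sato}, and make it universal when a global readout is available \citep{abboud}. \citet{loukas} derived limits on local networks from distributed computing. The closest earlier bounds concern discrete choices: the linear number of rounds needed to two-color a cycle \citep{linial}, and the $\Omega(1/R)$ error of $\Z_2$-symmetric quantum circuits on a ring \citep{bravyi}. Our case $\kappa=1$ is of this known kind. We know of no earlier general criterion, or matching lower bounds over all local equivariant rules, for $\kappa\geq2$.

In physics, defect densities are estimated by the arguments of \citet{kibble} and \citet{zurek}, and computed in particular models such as independent domains joined by geodesics \citep{vachaspati}. Writing the order parameter as a function of a Gaussian field, as in \eqref{eq:net}, is the ansatz of \citet{ojk}; see also \citet{liu}. Our nonlinearity uses a projection onto a skeleton, in the manner of \citet{federer}. The logarithm in Theorem~\ref{thm:rates} is the familiar energy of a vortex \citep{bbh}.

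Probing a symmetry by placing the system on a nontrivial bundle is a standard idea in field theory, where obstructions to sections are known to force defects \citep{debray}. We use it to bound the probability of defects on the ordinary, untwisted lattice. Corollary~\ref{cor:separation} is a classical counterpart of symmetry-protected phases, which local quantum circuits can prepare but symmetric ones cannot \citep{chen}. It differs from the finitely dependent colorings of \citet{holroyd}, which are not finite-range functions of independent noise at all.

\section{Application: ground states of Ising models}\label{sec:ising}

\citet{lawrence} train a group convolutional network to output spins $s_i\in\{\pm1\}$ on the square lattice that minimize
\[
H(s)=-\sum_i\big(J_1s_is_{i+e_1}+J_2s_is_{i+e_2}+b\,s_i\big).
\]
Suppose both couplings are nonzero, let $S=\{a:J_a<0\}$, and assume $|b|<2\sum_{a\in S}|J_a|$. The ground states are then stripes if $|S|=1$ and checkerboards if $|S|=2$.

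\begin{cor}\label{cor:ising}
Fix such parameters. Among spin-valued networks of range $R$ with independent noise that are equivariant under the stabilizer of $(J,b)$, the optimal expected energy per site exceeds the ground-state energy by $\Theta(1/R)$. SymPE can attain the ground-state energy with a pointwise network.
\end{cor}

The proof is in Appendix~\ref{app:ising}. This is consistent with the reported average energies of $-1.28$ for noise injection and $-1.46$ for SymPE, against an optimum of $-1.60$. It shows that no increase in width or training can bring noise injection to the optimum at a fixed receptive field.

\section{Conclusion}

For local equivariant networks, one topological integer decides whether independent noise can break a symmetry without defects, and fixes the order of the best attainable loss. An inversion kernel with a suitable encoding removes this loss entirely.

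Our results concern the loss that can be attained, and do not describe how quickly training approaches it. Entropy may still matter for that question. Assumption~\eqref{eq:rho} also leaves out some ways of breaking translation symmetry, such as incommensurate density waves. Finally, when $\kappa>d$ we have not determined how fast the density of defective lattice sites can decay.

\appendix

\section{Proofs}

We use four standard facts.
\begin{enumerate}
\item[(F1)] Suppose each event in a finite family has probability at most $1/(4D)$, and is mutually independent of all but at most $D$ of the others. Then with positive probability none occurs \citep{lll}.
\item[(F2)] For every finite simplicial complex there is a $D$ such that the complex has arbitrarily fine subdivisions in which each simplex meets at most $D$ simplices. Edgewise subdivisions have this property \citep{edgewise}.
\item[(F3)] If two convex polytopes $\alpha,\beta\subset\R^d$ intersect, there is an $A$ such that $\dist(y,\alpha\cap\beta)\leq A\max\{\dist(y,\alpha),\dist(y,\beta)\}$ for all $y$ \citep{hoffman}.
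\item[(F4)] Let a compact Lie group act measurably on a standard probability space, preserving the measure, and let $\xi$ be a measurable map from that space to a separable metric space. Then $\xi(gz)\to\xi(z)$ in probability as $g\to1$. This follows from strong continuity of the action on $L^2$ \citep[Section~A.6]{bekka}, by approximating $\xi$ with simple functions.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:curie}(i)}\label{app:obstruction}

Let $k=\kappa\leq d$. Fix a principal $G$-bundle $P\to K$ over a finite $k$-dimensional complex with no continuous equivariant map $P\to M$. Let $D$ be given by (F2) for $K$, and put $c=1/(4D)$.

Since $G$ is compact and preserves $\Z^d$, it acts on $\R^d$ through a finite group, with a fixed point $o$. Let $G_0$ be the open subgroup that acts trivially on $\R^d$.

\paragraph{Step 1: model simplices} Choose $y_1,\dots,y_D\in\R^d$ such that the points $g_0y_{l_0},\dots,g_jy_{l_j}$ are affinely independent whenever $j\leq k$, the indices $l_0,\dots,l_j$ are distinct, and $g_0,\dots,g_j\in G$. There are finitely many conditions, and generic points satisfy them because $k\leq d$. Call the resulting simplices \emph{models}. They form a finite family, closed under $G$ and under taking faces.

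Let $A\geq1$ satisfy (F3) for every pair of intersecting faces of a model, and put $r_j=A^{k-j}R$. Dilate all the $y_l$ about $o$ by a factor $O(R)$, so that disjoint faces of each model are more than $2r_0$ apart. This commutes with $G$ and does not change $A$. The models now have diameter at most $CR$.

A face $\alpha$ of a model $\Delta$ \emph{claims} a site $i$ if $\dist(i,\alpha)\leq r_{\dim\alpha}$. Suppose $\alpha$ and $\beta$ both claim $i$ and neither contains the other. They must intersect, and $\alpha\cap\beta$ has smaller dimension than both. By (F3), $\alpha\cap\beta$ also claims $i$. Hence a claimed site has a unique smallest claiming face, which we call its \emph{owner} in $\Delta$. Unclaimed sites are owned by $\Delta$ itself. Since $r_j\geq R$,
\begin{equation}\label{eq:owner}
\text{a site within distance $R$ of a face $\alpha$ has the same owner in $\Delta$ as in $\alpha$.}
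\end{equation}

Suppose, for a contradiction, that $F$ violates the conclusion of (i) on every model. There are finitely many models, so for some $\eta>0$ all of them satisfy
\begin{equation}\label{eq:rare}
\P\Big(\max_{y\in\Delta}\dist(F(Z,y),M)\geq\delta_0-k\eta\Big)\leq c-\eta.
\end{equation}

\paragraph{Step 2: noise on the bundle} Cover $K$ by the interiors of finitely many compact sets, each carrying a \emph{chart}, that is, a continuous equivariant map from the part of $P$ above it to $G$. For two charts $a,a'$, the transition function $a(p)^{-1}a'(p)$ depends only on the base point of $p$, and is uniformly continuous.

Take a subdivision of $K$ as in (F2), whose mesh will be chosen in Step~3. For small mesh, we can assign to each simplex $\tau$ a chart $a_\tau$ that is defined above all simplices containing $\tau$. Give the vertices labels $l(v)\in\{1,\dots,D\}$ so that adjacent vertices have different labels. For each simplex $\tau$, take an independent copy $Z^\tau$ of the whole noise field.

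Let $p\in P$ lie above a point of a closed simplex $\sigma$, with barycentric coordinates $t_v$. Let $\Delta_\sigma(p)$ be the model with vertices $a_v(p)y_{l(v)}$, for $v$ a vertex of $\sigma$. Its faces correspond to those of $\sigma$. Define a position and a noise field by
\[
y(p)=\sum_v t_v\,a_v(p)y_{l(v)},\qquad z_\sigma(p)_i=\big(a_\tau(p)Z^\tau\big)_i,
\]
where $\tau\subseteq\sigma$ corresponds to the owner of $i$ in $\Delta_\sigma(p)$. These have three properties.
\begin{enumerate}
\item[(P1)] $y(gp)=gy(p)$ and $z_\sigma(gp)=gz_\sigma(p)$, because charts and ownership are equivariant.
\item[(P2)] For fixed $p$, the field $z_\sigma(p)$ has the law of $Z$, because it is assembled from independent copies of $Z$ along a deterministic partition of the sites.
\item[(P3)] If $p$ lies above a face $\tau$ of $\sigma$, then $z_\sigma(p)$ and $z_\tau(p)$ agree within distance $R$ of $\Delta_\tau(p)$, by \eqref{eq:owner}.
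\end{enumerate}

\paragraph{Step 3: sections over single simplices} For $q\in\sigma$, let $p_\sigma(q)$ be the point above $q$ at which $a_\sigma=1$. Abbreviate $y_\sigma[q]=y(p_\sigma(q))$ and $z_\sigma[q]=z_\sigma(p_\sigma(q))$. For a face $\tau$, put $g_\tau(q)=a_\tau(p_\sigma(q))$, which is a transition function. As $\sigma$ is connected, the action of $g_\tau(q)$ on $\R^d$ does not depend on $q$. So the model $\Delta_\sigma(p_\sigma(q))$ and its owners do not depend on $q$, and $q\mapsto y_\sigma[q]$ maps $\sigma$ affinely onto this model.

Let $b_\sigma$ be the barycenter of $\sigma$. We freeze the noise there, and define
\[
u_\sigma\big(g\,p_\sigma(q)\big)=g\,F\big(z_\sigma[b_\sigma],\,y_\sigma[q]\big),\qquad g\in G,\ q\in\sigma.
\]
By (P2), this is almost surely a continuous equivariant map $P|_\sigma\to W$.

We compare $u_\sigma$ with $u_\tau$ for a face $\tau$. For $q\in\tau$ we have $p_\sigma(q)=g_\tau(q)p_\tau(q)$, and so
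\begin{align}
u_\tau(p_\sigma(q))
&=g_\tau(q)\,F\big(z_\tau[b_\tau],\,y_\tau[q]\big)\notag\\
&=g_\tau(q)g_\tau(b_\tau)^{-1}F\big(z_\tau(p_\sigma(b_\tau)),\,y_\sigma[q]\big)\notag\\
&=g_\tau(q)g_\tau(b_\tau)^{-1}F\big(z_\sigma[b_\tau],\,y_\sigma[q]\big).\label{eq:compare}
\end{align}
The second line uses the equivariance of $F$, (P1), and the fact that $g_\tau(b_\tau)$ and $g_\tau(q)$ act identically on $\R^d$. The third uses (P3) and the range of $F$.

Expression \eqref{eq:compare} differs from $u_\sigma(p_\sigma(q))$ in two ways. The output is multiplied by $g_\tau(q)g_\tau(b_\tau)^{-1}$. Also, the noise at a site with owner $\tau'$ is multiplied by $g_{\tau'}(b_\tau)g_{\tau'}(b_\sigma)^{-1}$. All these factors are deterministic elements of $G_0$, and they tend to $1$ uniformly as the mesh tends to zero.

Let $B$ be a closed ball containing all models, and $I$ the finite set of sites within distance $R$ of $B$. Neither depends on the mesh. Apply (F4) to the sitewise action of $G_0^I$ on $\mathcal Z^I$, and to the almost everywhere defined map $z\mapsto F(z,\cdot)\in C(B,W)$. Together with (P2) and the almost sure finiteness of $\max_B|F(Z,\cdot)|$, this shows that $\sup_{P|_\tau}|u_\sigma-u_\tau|\to0$ in probability, uniformly over pairs $\tau\subseteq\sigma$. A simplex has fewer than $2^{k+1}$ faces. We can therefore fix a mesh at which every $\sigma$ satisfies
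\begin{equation}\label{eq:close}
\P\Big(\sup_{P|_\tau}|u_\sigma-u_\tau|>\eta\text{ for some face }\tau\text{ of }\sigma\Big)\leq\eta.
\end{equation}

\paragraph{Step 4: gluing} Call $\sigma$ \emph{bad} if $u_\sigma$ is discontinuous, or takes a value at distance at least $\delta_0-k\eta$ from $M$, or the event in \eqref{eq:close} occurs. By (P2), \eqref{eq:rare} and \eqref{eq:close}, this has probability at most $c=1/(4D)$. It depends only on the fields $Z^\tau$ with $\tau\subseteq\sigma$, so it is mutually independent of the events for all simplices disjoint from $\sigma$. By (F1), there is an outcome in which no simplex is bad. Fix one.

We build a continuous equivariant map $u:P\to W$ with $|u-u_\sigma|\leq\eta\dim\sigma$ on $P|_\sigma$, by induction on dimension. Above a vertex $v$, put $u=u_v$. Suppose $u$ is defined above $\partial\sigma$. Above each proper face $\tau$,
\[
|u-u_\sigma|\leq|u-u_\tau|+|u_\tau-u_\sigma|\leq\eta\dim\tau+\eta\leq\eta\dim\sigma.
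\]
Extend $q\mapsto(u-u_\sigma)(p_\sigma(q))$ from $\partial\sigma$ to $\sigma$, linearly along rays and with value zero at $b_\sigma$. Then extend it equivariantly to $P|_\sigma$ and add $u_\sigma$. This preserves the bound, since $G$ acts orthogonally.

The resulting map satisfies $\dist(u,M)<\delta_0$ everywhere. Composing it with the nearest-point projection gives a continuous equivariant map $P\to M$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:curie}(ii)}\label{app:construction}

We first construct the nonlinearity in \eqref{eq:net}.

\begin{lem}\label{lem:h}
Let $1\leq k\leq\kappa$ be finite. There are a finite-dimensional orthogonal representation $U$ of $G$, an invariant Lipschitz function $\ell:U\to[0,\infty)$, and a continuous equivariant map $h:\{\ell>0\}\to M$ with the following property. If $\Psi,\Xi$ are independent standard Gaussians in $U$ and $\Psi'=\Psi\cos\theta+\Xi\sin\theta$, then for all $t>0$ and $0\leq\theta\leq\pi/2$,
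\begin{equation}\label{eq:tails}
\P(\ell(\Psi)\leq t)\leq Ct^k,\qquad \P\big(|h(\Psi)-h(\Psi')|>t\big)\leq C(\theta/t)^k.
\end{equation}
\end{lem}

\begin{proof}
Embed $G$ in $O(m)$, put $N=m+2k$, and let $G$ act on $U=\R^{m\times N}$ from the left. It acts freely on $V=\{Q:QQ^\top=I_m\}$, so $V\to V/G$ is a principal bundle over a closed smooth manifold. Fix a metric on $V/G$ and a smooth connection on the bundle. Take a smooth triangulation of $V/G$ \citep{whitehead} whose simplices have diameter less than half the injectivity radius. The barycentric coordinates $(t_v)$ give a bi-Lipschitz embedding of $V/G$.

\emph{A map above the skeleton.} Let $V'\subseteq V$ be the part above the $(k-1)$-skeleton. Since $k-1<\kappa$, there is a continuous equivariant map $u:V'\to M$. We may take it to be Lipschitz. Indeed, extend it continuously to a map $V\to W$, approximate uniformly by a smooth map, average over $G$, and project the values on $V'$ back onto $M$.

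\emph{Projection onto the skeleton.} At a point $q\in V/G$, let $t_{(1)}\geq t_{(2)}\geq\cdots$ be the sorted barycentric coordinates, padded with zeros, and put $\lambda(q)=t_{(1)}-t_{(k+1)}$. If $\lambda(q)>0$, let $\pi(q)$ be the point with coordinates proportional to $(t_v-t_{(k+1)})_+$. It lies in the $(k-1)$-skeleton, in a closed simplex containing $q$. The unnormalized coordinates are Lipschitz in $q$, and their sum is at least $\lambda(q)$. Hence, wherever $\pi$ is defined,
\[
\dist(\pi(q),\pi(q'))\leq C\dist(q,q')/\lambda(q).
\]
For small $t$, the condition $\lambda\leq t$ forces $k+1$ coordinates of a simplex to lie within $t$ of each other. So the image $[Q]\in V/G$ of a uniform $Q\in V$ satisfies, for all $t>0$,
\begin{equation}\label{eq:lambda}
\P(\lambda([Q])\leq t)\leq Ct^k.
\end{equation}
Let $\tilde\pi(Q)\in V'$ be the parallel transport of $Q$ along the shortest geodesic from $[Q]$ to $\pi([Q])$. This transport is equivariant and depends smoothly on $Q$ and the endpoint, which range over a compact set. Therefore $|\tilde\pi(Q)-\tilde\pi(Q')|\leq C|Q-Q'|/\lambda([Q])$.

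\emph{The polar factor.} Let $\nu(\Psi)$ be the least of the singular values $\nu_1,\dots,\nu_m$ of $\Psi\in U$. When it is positive, put $Q(\Psi)=(\Psi\Psi^\top)^{-1/2}\Psi\in V$. This map is equivariant. In singular-vector coordinates, its derivative in a direction $E$ has entries $(E_{ij}-E_{ji})/(\nu_i+\nu_j)$ for $j\leq m$ and $E_{ij}/\nu_i$ for $j>m$. It follows that
\[
|Q(\Psi)-Q(\Psi')|\leq C|\Psi-\Psi'|/\nu(\Psi),
\]
by integration if $|\Psi-\Psi'|\leq\nu(\Psi)/2$, and by boundedness of $V$ otherwise.

Define $\ell(\Psi)=\nu(\Psi)\lambda([Q(\Psi)])$, with $\ell=0$ where $\nu=0$, and define $h=u\circ\tilde\pi\circ Q$. The last inequality shows that $\ell$ is Lipschitz. Combining the three Lipschitz estimates gives
\begin{equation}\label{eq:hlip}
|h(\Psi)-h(\Psi')|\leq C|\Psi-\Psi'|/\ell(\Psi).
\end{equation}

\emph{Gaussian estimates.} For Gaussian $\Psi$, invariance under right multiplication by $O(N)$ shows that $Q(\Psi)$ is uniform and independent of $\Psi\Psi^\top$. Moreover $\nu^{-2}\leq\operatorname{tr}(\Psi\Psi^\top)^{-1}$, and each diagonal entry of this inverse is the reciprocal of a $\chi^2$ variable with $N-m+1=2k+1$ degrees of freedom. Thus $\E\nu^{-2k}<\infty$. Conditioning on $\nu$ in \eqref{eq:lambda} proves the first bound in \eqref{eq:tails}.

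For the second, note that $|\Psi-\Psi'|\leq\theta(|\Psi|+|\Xi|)$. The variable $T=(|\Psi|+|\Xi|)/\nu(\Psi)$ is independent of $Q(\Psi)$, and $\E T^k<\infty$ by Cauchy--Schwarz. By \eqref{eq:hlip} and \eqref{eq:lambda},
\[
\P\big(|h(\Psi)-h(\Psi')|>t\big)\leq\P\big(\lambda([Q(\Psi)])\leq C\theta T/t\big)\leq C(\theta/t)^k\,\E T^k.\qedhere
\]
\end{proof}

Set $h=0$ on the invariant null set $\{\ell=0\}$. For $R>\sqrt d$, formula \eqref{eq:net} then defines an equivariant function of range $R$, and each $\Psi(y)$ is a standard Gaussian.

To prove (ii), take $k=d+1$. On a unit cube, $y\mapsto\ell(\Psi(y))$ has a finite random Lipschitz constant. If this constant is at most $L$ and the function vanishes somewhere in the cube, then it is at most $L\varepsilon$ at one of the $O(\varepsilon^{-d})$ points of a fixed $\varepsilon$-net. By \eqref{eq:tails}, this has probability $O(\varepsilon^{-d}(L\varepsilon)^{d+1})$. Let $\varepsilon\to0$, and take a union over integers $L$ and unit lattice cubes. Almost surely $\ell(\Psi(y))>0$ for all $y$, so $F(Z,\cdot)$ is continuous and takes values in $M$. \qed

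\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\paragraph{Upper bounds} Evaluate \eqref{eq:net} at the sites. The unnormalized weight vector has Euclidean norm $\Theta(R^{1+d/2})$. Moving to a neighboring site changes $O(R^d)$ of its entries, each by at most $1$. So the weight vectors at neighboring sites make an angle $\theta=O(1/R)$, and Lemma~\ref{lem:h} gives
\[
\P(|\phi_j-\phi_0|>t)\leq C(Rt)^{-k}\qquad\text{for }|j|=1.
\]
Also $\phi_0\in M$ almost surely. Taking $k=\min(\kappa,d+1)$ and $t=\delta$ proves the upper bounds on $\Def^*$. Taking $k=\min(\kappa,3)$ gives
\[
\Loss(F)\leq C\int_0^{\operatorname{diam}M}t\,\min\{1,(Rt)^{-k}\}\,dt,
\]
which is $O(1/R)$, $O(\log R/R^2)$ and $O(1/R^2)$ for $k=1,2,3$ respectively.

\paragraph{Lower bound on defects} Let $\kappa\leq d$. Apply Theorem~\ref{thm:curie}(i) to the multilinear interpolation of a lattice network $F$. If no corner of a unit lattice cube is defective, the interpolation stays within $(d+1)\delta<\delta_0$ of $M$ on that cube. The simplex given by the theorem meets $O(R^\kappa)$ cubes. A union bound gives $c\leq CR^\kappa\Def(F)$.

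\paragraph{Lower bound on the loss for $\kappa\leq2$} The idea is to apply Theorem~\ref{thm:curie}(i) at every scale, and to show that different scales use different parts of the energy.

We may assume that the outputs lie in a fixed ball centered at $0$ and containing $M$. Indeed, projection onto this ball is equivariant, is $1$-Lipschitz and fixes $M$, so it does not increase the loss. For an integer $1\leq r\leq R$, let $\phi^r_i$ be the average of $\phi_j$ over $\|j-i\|_\infty\leq r$. The interpolation of $\phi^r$ is a field network of range $O(R)$, and it is always $C/r$-Lipschitz. Since $\kappa\leq2\leq d$, the theorem applies to it and gives a simplex $\Delta$.

There is a constant $r_*$ such that, for $r\geq r_*$, we can cover $\Delta$ by $O((R/r)^\kappa)$ balls centered at sites, on each of which the interpolation varies by at most $\delta_0/2$. By a union bound, $\P(\dist(\phi_0^r,M)\geq\delta_0/2)\geq c(r/R)^\kappa$. Hence
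\begin{equation}\label{eq:scale}
\E\dist(\phi^r_0,M)^2\geq c\,(r/R)^\kappa\qquad\text{for }r_*\leq r\leq R.
\end{equation}

Translations act orthogonally on $W$, so $\E\langle\phi_i,\phi_j\rangle$ is a positive definite function of $i-j$. Let $\omega$ be its spectral measure on $[-\pi,\pi]^d$. Then $\int|\xi|^2\,d\omega(\xi)\leq C\Loss(F)$. The Fourier multiplier $m_r(\xi)$ of our averaging is the mean of $\cos(j\cdot\xi)$ over $\|j\|_\infty\leq r$, so $|1-m_r(\xi)|\leq C\min\{1,r^2|\xi|^2\}$. Summing over powers of two,
\[
\sum_r r^{-2}\,\E|\phi_0-\phi_0^r|^2\leq C\int\sum_r\min\{r^{-2},r^2|\xi|^4\}\,d\omega(\xi)\leq C\int|\xi|^2\,d\omega(\xi)\leq C\Loss(F).
\]
We also have $\dist(\phi_0^r,M)^2\leq2|\phi_0-\phi_0^r|^2+2\dist(\phi_0,M)^2$. With \eqref{eq:scale}, and with $r$ ranging over the powers of two in $[r_*,R]$, this yields
\[
C\Loss(F)\geq\sum_r r^{-2}\,\E\dist(\phi_0^r,M)^2\geq cR^{-\kappa}\sum_r r^{\kappa-2}.
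\]
The right side is $\Omega(1/R)$ for $\kappa=1$ and $\Omega(\log R/R^2)$ for $\kappa=2$.

\paragraph{Lower bound on the loss for $\kappa\geq3$} Again take the outputs to be bounded, and write $\varepsilon=\sqrt{\Loss(F)}$ and $\bar\phi_i=\E\phi_i$. The triangle inequality along lattice paths gives $(\E|\phi_i-\phi_j|^2)^{1/2}\leq\|i-j\|_1\varepsilon$.

For $g\in G$, equivariance gives $g\bar\phi_0=\bar\phi_{g0}$, so $|g\bar\phi_0-\bar\phi_0|\leq C\varepsilon$. Averaging over $G$ shows that $\bar\phi_0$ is within $C\varepsilon$ of the subspace $W^G$ of fixed vectors. For $j=(2R+1)e_1$, the outputs $\phi_0$ and $\phi_j$ are independent, so
\[
\E|\phi_0-\bar\phi_0|^2\leq\E|\phi_0-\phi_j|^2\leq(2R+1)^2\varepsilon^2.
\]
Since also $\E\dist(\phi_0,M)^2\leq\varepsilon^2$, we obtain $\dist(M,W^G)\leq(2R+2+C)\varepsilon$. The left side is positive, because $M$ is compact and contains no fixed point. Thus $\Loss(F)=\Omega(1/R^2)$. \qed

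\subsection{Proofs for Section~\ref{sec:kernel}}\label{app:kernel}

\begin{proof}[Proof of Proposition~\ref{prop:dominate}]
By invariance and independence, $(X,Y,\tilde gZ)$ has the same law as $(X,Y,Z)$. So the right side is the average of the left side over $v$ drawn from the law of $Z$. A set of $v$ of positive probability does at least as well as the average, and almost every such $v$ has trivial stabilizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Let $M=SO(3)\subset\R^{3\times3}$, with $SO(3)$ acting by left multiplication and $SU(2)$ acting through the double cover. We have $\kappa(SU(2),M)=4>d$. Theorem~\ref{thm:curie}(ii), applied to $\Z^d\times SU(2)$, gives an $M$-valued field network $F$ of range $2$. Let $\mu$ be the law of its output. It satisfies (a), and it is $\Gamma$-invariant because $SU(2)\to SO(3)$ is onto.

For (b), regard the noise of $F$ as a list of scalars on which $SO(3)$ acts trivially. The function $(g,z,y)\mapsto gF(z,y)$ is then jointly equivariant, and its output has law $\mu$ for every $g$.

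For (c), we have $\kappa(SO(3),M)=2\leq d$. By Theorem~\ref{thm:curie}(i), the output of every field network for $\Gamma$ leaves $M$ with probability at least $c$. Under $\mu$ this event has probability zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Choose the entries of $v$ as independent fair bits, with $\Gamma$ acting only on their positions. For $n\geq3$, a nonidentity element of $\Gamma_n$ is a nonidentity affine map of $(\Z/n\Z)^d$, so it moves at least half of the sites. It therefore fixes $v$ with probability at most $2^{-n^d/4}$. Since $|\Gamma_n|=O(n^d)$, the stabilizer of $v$ is trivial with probability tending to $1$. By the law of large numbers, with probability tending to $1$, each binary pattern on a ball of radius $R+1$ occurs in $v$ with at least half of its expected frequency.

Fix a $v$ with both properties. The loss of a network on $\tilde gv$ equals its loss on $v$, by equivariance. The loss at one site is a nonnegative function of the surrounding pattern. So the average over sites is at least half of the expected loss on independent bits, which is at least $\Loss^*(R)$.
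\end{proof}

\subsection{Proof of Corollary~\ref{cor:ising}}\label{app:ising}

Put $\chi(i)=\prod_{a\in S}(-1)^{i_a}$ and $\phi_i=\chi(i)s_i$. Each element of the stabilizer $\Gamma$ maps $\chi$ to $\pm\chi$. For a fixed $a\in S$, the reflection $i_a\mapsto1-i_a$ belongs to $\Gamma$ and has sign $-1$. Let $G\cong\Z_2$ be the subgroup it generates. The sign defines a homomorphism $\rho$ as in \eqref{eq:rho}, and equivariance of $s$ is equivalent to equivariance of $\phi$ in the sense of Definition~\ref{def:net}. Here $M=\{\pm1\}$ and $\kappa=1$.

Let $\beta=b/(2\sum_{a\in S}|J_a|)$, so that $|\beta|<1$, and distribute the field term among the bonds with directions in $S$. A bond $ij$ in direction $a\in S$ then has energy $|J_a|(s_is_j-\beta s_i-\beta s_j)$, and any other bond has energy $-J_as_is_j$. Each bond energy is minimal exactly when $\phi_i=\phi_j$. Otherwise it exceeds the minimum by an amount between $2|J_a|(1-|\beta|)$ and $4|J_a|$. So the excess energy per site is within constant factors of $\Loss(F)$, the constants depending on $(J,b)$.

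Theorem~\ref{thm:rates} now gives both bounds, since the network \eqref{eq:net} takes values in $\{\pm1\}$ almost surely. A final independent sampling of the spins is covered by including its randomness in $Z_i$. For SymPE, let one channel of $v$ be $\chi$ and output that channel of $\tilde gv$. \qed

\section{Computing the defect exponent}\label{app:examples}

We verify Example~\ref{ex:kappa} and Table~\ref{tab}. The values of $\kappa_0$ are standard.

\paragraph{General bounds} A bundle is trivial above a simplex, so extending a section across a $j$-simplex amounts to contracting a map $S^{j-1}\to M$. This is always possible for $j<\kappa_0$, which proves $\kappa\geq\kappa_0$. A continuous equivariant map $M\to M'$ gives $\kappa(G,M)\leq\kappa(G,M')$.

If $G$ preserves a component of $M$, these two facts give $\kappa\geq2$. Otherwise, take a bundle over a bouquet of circles with one holonomy in each component of $G$. A section would select a component of $M$ preserved by every holonomy, and hence by $G$. So $\kappa=1$.

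\paragraph{Planar spins and rigid frames} If $M=G$, an equivariant map $P\to M$ is a trivialization of $P$. The groups $SO(2)$ and $SO(3)$ are connected and not simply connected, so they have nontrivial bundles over $S^2$. Hence $\kappa=2$.

\paragraph{Heisenberg spins and nematics} For $G=SO(3)$, the covering $S^2\to\mathbb{RP}^2$ gives $3\leq\kappa(G,S^2)\leq\kappa(G,\mathbb{RP}^2)$. Let $K$ be the $3$-skeleton of a triangulation of the Grassmannian of oriented $3$-planes in $\R^N$, with $N$ large. Then $K$ is simply connected, and its tautological bundle has Stiefel--Whitney class $w_3\neq0$ \citep{milnor}. A section with fiber $\mathbb{RP}^2$ would be a line subbundle. This line bundle would be trivial because $K$ is simply connected, forcing $w_3=0$. Both exponents therefore equal $3$.

\paragraph{Spinor noise} The group $G=SU(2)$ is $2$-connected, so its bundles over complexes of dimension at most $3$ are trivial. Together with the equivariant map $SO(3)\to S^2$, this gives $4\leq\kappa(G,SO(3))\leq\kappa(G,S^2)$. For the nontrivial Hopf bundle $S^7\to S^4$, an equivariant map to $S^2=SU(2)/U(1)$ would reduce the structure group to $U(1)$. This is impossible, since every $U(1)$-bundle over $S^4$ is trivial. Both exponents therefore equal $4$.

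\end{document}
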